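\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\intercal}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Xh}{\widehat X}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Sharp Distortion Threshold for\\ Corruption Robust Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which property of a Gaussian matrix $A$ makes the RobustPhaseMax linear program work, and whether that property alone makes phase retrieval tractable. The property is that $x\mapsto\|Ax\|_1$ is within a small factor $D$ of a Euclidean norm. For every matrix with $D<\sqrt2$, RobustPhaseMax recovers every signal exactly from corrupted magnitudes, given an accurate anchor. For every matrix with $D<D_*=1.0984\ldots$, the anchor can be computed in polynomial time, provided that the corruptions remove little energy, and PhaseLift is exact on clean data. No randomness is assumed. The constant $D_*$ is sharp: above it, sum-of-squares relaxations of degree $n^{\Omega(1)}$ and polynomial tests of degree $\Omega(n)$ both fail.
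\end{abstract}

\section{Introduction}

Recovery guarantees are usually proved first for random measurements, and are better understood once the randomness is traded for a deterministic property. For linear measurements with gross errors, this trade was made long ago. Decoding by linear programming \cite{CT} succeeds whenever the range of the measurement matrix is an almost Euclidean subspace of $\ell_1$ \cite{KT,GLR}, and Gaussian matrices are one source of such subspaces \cite{FLM}.

In phase retrieval, one observes only the magnitudes $|\ip{a_i}{x_0}|$, where the $a_i$ are the rows of $A\in\R^{m\times n}$. Hand and Voroninski \cite{HV} added penalized slack variables to PhaseMax \cite{BR,GS}. They proved that the resulting linear program, RobustPhaseMax, corrects a constant fraction of corrupted magnitudes when $A$ is Gaussian and an anchor vector close to $x_0$ is supplied. We ask what this program needs from $A$, and whether the same property is enough to find the anchor.

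Efficient robust methods now include PhaseLift with an $\ell_1$ loss \cite{Hand,HLX}, median truncation \cite{ZCL}, the prox-linear method \cite{DR}, alternating minimization \cite{KL}, and methods that also tolerate corrupted measurement vectors \cite{DB}. Their guarantees are for random designs, as are the basic guarantees for PhaseLift \cite{CSV,CL,DH}. The deterministic sufficient conditions for PhaseLift that we know of are isometry, null space or dual certificate conditions on the lifted map $X\mapsto(a_i^\T Xa_i)_i$ \cite{CSV,CCG,KKRT}.

There are also conditions on the linear map $A$ itself, such as the complement property and its quantitative versions \cite{BCE,BCMN}. The closest to ours is due to Freeman, Oikhberg, Pineau and Taylor \cite{FOPT}, who showed that a subspace of a real Banach lattice does stable phase retrieval exactly when it contains no almost disjoint pairs. These conditions give uniqueness and stability but no algorithm, and phase retrieval can be NP-hard even when the solution is unique \cite{FMNW}.

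Our starting point is that the total slack in RobustPhaseMax, on clean data, is
\begin{equation}\label{identity}
\sum_{i=1}^m\big(|\ip{a_i}{x}|-|\ip{a_i}{x_0}|\big)_+
=\frac{\|A(x+x_0)\|_1+\|A(x-x_0)\|_1}{2}-\|Ax_0\|_1 ,
\end{equation}
because $2\max(|p|,|q|)=|p+q|+|p-q|$. The program therefore sees $A$ only through the norm $\|Ax\|_1$. We show that it is exact and robust whenever this norm is within a factor $D<\sqrt2$ of a Euclidean norm. At $D=\sqrt2$, the signal need not be identifiable.

Finding the anchor has a different threshold. With $g\sim\mathcal N(0,1)$, it is
\[
D_*=\max_{t\ge0}\frac{\sqrt{t^2+2/\pi}}{\E|g+t|}=1.0984\ldots
\]
Below $D_*$, a semidefinite program finds an anchor. The reason is that a spurious solution would supply the covariance of a Gaussian vector along which $\|Ax\|_1$ violates the Pythagorean theorem by a factor $D_*$. Gaussian sampling from a semidefinite solution is familiar from rounding algorithms \cite{Nes}. The number $1/D_*$ appears in work of Mathis \cite{Mat} on approximating Gaussian zonoids by ellipsoids; see also \cite{RZ}. Above $D_*$, the problem contains that of finding a Boolean vector planted in a random subspace. Our lower bounds use the sum-of-squares theorem of \cite{GJJPR} for that problem, and moment matching calculations of the kind in \cite{DKS,MW,DPLB}. To our knowledge, it was not previously known that any bound on the $\ell_2\to\ell_1$ distortion, however close to $1$, makes phase retrieval tractable, even without corruptions.

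\section{Main results}

We call $A\in\R^{m\times n}$ \emph{$D$-Euclidean} if some inner product norm $\|\cdot\|$ on $\R^n$ satisfies
\begin{equation}\label{euclid}
\|x\|\le\|Ax\|_1\le D\|x\|\qquad\text{for all }x\in\R^n .
\end{equation}
That is, $A$ is injective and its range in $\ell_1^m$ has Banach--Mazur distance at most $D$ from $\ell_2^n$. Algorithms are not given the norm $\|\cdot\|$. If \eqref{euclid} holds with $\|\cdot\|=\|\cdot\|_2$, we say that $A$ is in \emph{standard position}. We write $\dist(x,x_0)=\min(\|x-x_0\|,\|x+x_0\|)$.

We observe
\begin{equation}\label{model}
b=|Ax_0|+\eta+\xi ,
\end{equation}
where $\xi$ is noise and $\eta$ is an arbitrary vector supported on a set $\Omega$. Both may depend on $A$ and $x_0$. We assume $b\ge0$, since negative entries can be replaced by zero. Condition \eqref{euclid} is unaffected by appending zero rows, so corruptions must be measured by weight rather than by number. We call $\Omega$ \emph{$\eps$-light} if
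\[
\sum_{i\in\Omega}|\ip{a_i}{x}|\le\eps\|Ax\|_1\qquad\text{for all }x\in\R^n .
\]
Let $\psi(t)=\E|g+t|$ and $\omega=\psi(0)=\sqrt{2/\pi}$. Along with $D_*$, we use the constant
\[
D_0=\max_{t\ge0}\frac{\sqrt{t^2+1}}{\psi(t)+1-\omega}=1.0332\ldots
\]

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes rational $(A,b,\eps)$ with $\eps>0$, runs in time polynomial in the input size and $1/\eps$, and has the following guarantee. Let $A$ be $D$-Euclidean, let $x_0\in\R^n$, and let \eqref{model} hold with $\Omega$ $\eps$-light and $\|\xi\|_1\le\eps\|Ax_0\|_1$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $D<D_*$, $\eps\le10^{-6}(D_*-D)^2$, and
\begin{equation}\label{energy}
\frac1m\sum_{i=1}^m\big(\ip{a_i}{x_0}^2-b_i^2\big)_+\le\eps^2\Big(\frac{\|Ax_0\|_1}{m}\Big)^2 .
\end{equation}
\item[(b)] $D<D_0$, $\eps\le10^{-6}(D_0-D)^2$, and $A$ is in standard position.
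\end{enumerate}
Then the output $\hat x$ satisfies $\dist(\hat x,x_0)\le90\|\xi\|_1$. In particular, $\hat x=\pm x_0$ if $\xi=0$.
\end{theorem}

Condition \eqref{energy} limits the energy removed by underestimated measurements. It places no restriction on overestimates.

The algorithm is built on the RobustPhaseMax program of \cite{HV}, with penalty $\lambda=2$:
\begin{equation}\label{RPM}
\max_{x\in\R^n,\ e\in\R^m}\ \ip{\phi}{x}-2\ip{1}{e}\quad\text{subject to}\quad|\ip{a_i}{x}|\le b_i+e_i,\quad e_i\ge0,\quad i=1,\ldots,m.
\end{equation}
For $X\succeq0$, put $s_i(X)=(a_i^\T Xa_i)^{1/2}$, and define the convex functions
\[
G(X)=\sum_i\big(b_i-s_i(X)\big)_+,\qquad U(X)=\sum_i\big(s_i(X)^2-b_i^2\big)_+ .
\]
The algorithm has three steps.
\begin{enumerate}
\item For each scale $r=b_i(1+\eps)^k\in[b_i/4,\,4mb_i]$, with $b_i>0$ and $k\in\mathbb Z$, solve both of the following programs to within $\eps r$ of the optimal value:
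\begin{align}
&\min\ G(X)+\frac{m}{\eps r}U(X)&&\text{subject to }X\succeq0,\ \tr(AXA^\T)\le r^2,\label{sdpa}\\
&\min\ G(X)&&\text{subject to }X\succeq0,\ \tr X\le r^2.\label{sdpb}
\end{align}
\item For each matrix $\Xh$ found and each $j\in[m]$, solve \eqref{RPM} with $\phi=A^\T\sgn(A\Xh a_j)$.
\item Among these solutions and $0$, return an $x$ that minimizes $\big\||Ax|-b\big\|_1$.
\end{enumerate}

If an anchor is supplied, the linear program works under a weaker hypothesis.

\begin{theorem}\label{thm:lp}
Let $A$ be $D$-Euclidean in standard position, let $x_0\ne0$, and let \eqref{model} hold with $\Omega$ $\eps$-light. Suppose that
\[
\kappa:=1-\sqrt{D^2-1}-\Big\|\phi-\frac{x_0}{\|x_0\|_2}\Big\|_2-2\eps>0 .
\]
Then \eqref{RPM} has a maximizer, and every maximizer satisfies $\|x-x_0\|_2\le2\|\xi\|_1/\kappa$. If $\xi=0$, the unique maximizer is $(x_0,\max(-\eta,0))$.
\end{theorem}

The theorem applies for every $D<\sqrt2$. This range is optimal, since the $2\times2$ identity matrix is $\sqrt2$-Euclidean and gives the same magnitudes for $(1,1)$ and $(1,-1)$.

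The next two theorems show that $D_*$ is sharp. The first concerns clean data. Recall that a degree-$d$ pseudoexpectation for equations $q_i(x)=0$ is a linear functional $\widetilde\E$ on polynomials of degree at most $d$ with $\widetilde\E1=1$, $\widetilde\E f^2\ge0$ and $\widetilde\E fq_i=0$, whenever the degrees allow. These functionals are the feasible points of the sum-of-squares relaxation, and $\widetilde\E xx^\T$ is then feasible for PhaseLift.

\begin{theorem}\label{thm:lift}
\emph{(i)} If $A$ is $D$-Euclidean with $D<D_*$, then for every $x_0$, the only $X\succeq0$ with $a_i^\T Xa_i=\ip{a_i}{x_0}^2$ for all $i$ is $x_0x_0^\T$.

\emph{(ii)} If $D_*<D<\sqrt2$, there are $C,c>0$ such that the following holds for all large $n$. There is a $D$-Euclidean $Cn\times n$ matrix for which the equations $\ip{a_i}{x}^2=1$ have exactly the solutions $\pm(1,0,\ldots,0)$, but admit a pseudoexpectation of degree $n^c$ with $\widetilde\E x_1^2=0$.
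\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\eps\in(0,1/2)$ and one of the following cases:
\begin{enumerate}
\item[(i)] $D>D_*$, with the requirement that \eqref{energy} hold;
\item[(ii)] $D=1.06$, with the requirement that $A$ be in standard position;
\item[(iii)] $D>1$, with no further requirement.
\end{enumerate}
There are constants $C\ge4$ and $c>0$, and distributions $\mathcal P,\mathcal Q$ on pairs $(A,b)$ with $m=Cn$, that have these properties as $n\to\infty$. Under $\mathcal P$, with probability $1-o(1)$, the matrix $A$ is $D$-Euclidean, \eqref{model} holds with $x_0\ne0$ and $\xi=0$, the set $\Omega$ is $\eps$-light with $|\Omega|\le\eps m$, and the requirement of the case holds. Under $\mathcal Q$, almost surely no $x\neq0$ satisfies more than $n$ of the equations $|\ip{a_i}{x}|=b_i$. Nevertheless,
\begin{equation}\label{lowdeg}
|\E_{\mathcal P}f-\E_{\mathcal Q}f|\le O(n^{-1/2})\sqrt{\Var_{\mathcal Q}f}
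\end{equation}
for every polynomial $f$ of degree at most $cn$ in the entries of $A$ whose coefficients are square integrable functions of $b$.
\end{theorem}

An exact recovery algorithm would distinguish $\mathcal P$ from $\mathcal Q$ by counting the equations that its output satisfies. The bound \eqref{lowdeg} is the usual low-degree evidence that no efficient algorithm does so; we do not prove NP-hardness. The instances in case (i) contain corruptions because lattice reduction solves their clean version \cite{ZSWB,DK}.

Case (i) matches Theorem \ref{thm:main}(a). Case (iii) shows, in the same low-degree sense, that one cannot drop both \eqref{energy} and standard position. Case (ii) places the best constant for Theorem \ref{thm:main}(b) between $1.033$ and $1.06$. We have not determined that constant, and we have not optimized $\eps$.

Finally, a bound on the weight of the corruptions can be turned into a bound on their number.

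\begin{proposition}\label{prop:split}
Let $A\in\R^{m\times n}$ be $D$-Euclidean in standard position with $D\le1.1$. By repeating and rescaling its rows, one can compute in polynomial time a matrix $A'$ with $m'\le3m$ rows such that $\|A'x\|_1=\|Ax\|_1$ for all $x$, and such that for every $\eps>0$, every set of at most $\eps^2m'/3$ rows of $A'$ is $\eps$-light.
\end{proposition}

Thus every embedding of $\ell_2^n$ into $\ell_1^m$ with distortion $1.03$ gives at most $3m$ magnitude measurements from which all signals are recovered exactly, in polynomial time, under a constant fraction of arbitrary corruptions. This applies to Gaussian matrices with $m=O(n)$, and equally to the deterministic embeddings of Indyk \cite{Ind}, which achieve any fixed distortion above $1$ with $m=n^{1+o(1)}$.

\section{Proofs}

Throughout, $N(x)=\|Ax\|_1$ and $\beta=|Ax_0|$. If $y\sim\mathcal N(0,X)$, then
\begin{equation}\label{avg}
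\E|\ip{a_i}{y}|=\omega\,s_i(X).
\end{equation}
If $\|x\|=\|Tx\|_2$, the substitution $(A,x,X)\mapsto(AT^{-1},Tx,TXT^\T)$ puts $A$ in standard position and preserves $Ax$ and $AXA^\T$. Program \eqref{sdpa}, Steps 2 and 3, and PhaseLift depend only on these quantities. We therefore assume standard position when proving Theorems \ref{thm:main} and \ref{thm:lift}(i). The lemmas used below are proved at the end of the section.

\begin{proof}[Proof of Theorem \ref{thm:main}]
There are $O(m\log(2m)/\eps)$ scales. Each program in Step 1 minimizes an explicit convex function over a convex body, so the ellipsoid method reaches the required accuracy in polynomial time \cite{GLS}. The linear programs in Step 2 are bounded, since their objectives are at most $2\|b\|_1-N(x)$.

If $x_0=0$, it is one of the candidates in Step 3, and only the last part of the proof is needed. Otherwise, rescale so that $N(x_0)=1$, and put $u=x_0/\|x_0\|_2$. The largest $b_i$ with $i\notin\Omega$ lies in $[1/(2m),2]$. Hence one of the scales satisfies $1\le r\le1+\eps$, and one satisfies $\|x_0\|_2\le r\le(1+\eps)\|x_0\|_2$. In case (a), let $\Xh$ be the output of \eqref{sdpa} at the first scale. In case (b), let it be the output of \eqref{sdpb} at the second. In both cases $X_0=x_0x_0^\T$ is feasible and $r\le2$.

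First, we show that $\Xh$ is nearly a multiple of $uu^\T$. Write
\[
s_i=s_i(\Xh),\qquad S=\sum_is_i,\qquad L_-=\sum_i(\beta_i-s_i)_+,\qquad L_+=\sum_i(s_i-\beta_i)_+ .
\]
By \eqref{avg} and lightness, $\sum_{i\in\Omega}s_i\le\eps S$. Also $\sum_{i\in\Omega}\beta_i\le\eps$ and $\|\xi\|_1\le\eps$. Lemma \ref{lem:perturb} then gives
\begin{equation}\label{Glower}
G(\Xh)-G(X_0)\ge L_--\eps(S+2).
\end{equation}

In case (a), \eqref{energy} says that $U(X_0)\le\eps^2/m$. By \eqref{Glower} and the near optimality of $\Xh$,
\[
L_-+\frac{m}{2\eps}U(\Xh)\le\eps(S+5).
\]
Since $(s_i-b_i)_+^2\le(s_i^2-b_i^2)_+$, we obtain $\sum_i(s_i-b_i)_+\le(mU(\Xh))^{1/2}\le\eps(S+5)$. Therefore
\[
L_+\le\sum_i(s_i-b_i)_++\|\xi\|_1+\sum_{i\in\Omega}s_i\le\eps(2S+6).
\]
As $S\le1+L_+$, it follows that $S\le2$ and $L_-+L_+\le17\eps$. For $H=\Xh-X_0$, Cauchy--Schwarz gives
\[
\sum_i|a_i^\T Ha_i|^{1/2}=\sum_i|s_i-\beta_i|^{1/2}(s_i+\beta_i)^{1/2}\le\sqrt{51\eps}.
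\]
The matrix $H$ is positive semidefinite on $u^\perp$, so it has at most one negative eigenvalue. By Lemma \ref{lem:key}(i), $\|H\|_\op^{1/2}\le10^{-3}D_*\sqrt{51}\le0.008$.

In case (b), \eqref{avg} and \eqref{euclid} give $S\le Dr/\omega\le2$. By \eqref{Glower} and near optimality, $L_-\le6\eps$. Let $H=\Xh-r^2uu^\T$ and $\beta'=r|Au|$. Then $H$ has at most one negative eigenvalue, $\tr H\le0$, and $\|\beta'-\beta\|_1\le\eps$. Hence
\[
\sum_i(-a_i^\T Ha_i)_+^{1/2}\le\sum_i(2\beta_i')^{1/2}(\beta'_i-s_i)_+^{1/2}\le\sqrt{2(1+\eps)\cdot7\eps}\le4\sqrt\eps .
\]
By Lemma \ref{lem:key}(ii), $\|H\|_\op^{1/2}\le0.004$. In both cases, we have shown that
\[
\Xh=\alpha uu^\T+H,\qquad\alpha\ge D^{-2}\ge0.82,\qquad\|H\|_\op^{1/2}\le0.008,\qquad S\le2 .
\]

Second, we show that one of the anchors is accurate. Let $\Pi=I-uu^\T$. We have
\[
\sum_j\|\Pi\Xh a_j\|_2\le\|\Pi\Xh^{1/2}\|_\op\,S=\|\Pi H\Pi\|_\op^{1/2}S\le0.016,
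\qquad
\sum_j|\ip{u}{\Xh a_j}|=N(\Xh u)\ge\|\Xh u\|_2\ge0.8 .
\]
So for some $j$, the vector $w=\Xh a_j$ is nonzero and satisfies $\|\Pi w\|_2\le0.02|\ip uw|$. After replacing $x_0$ by $-x_0$ if necessary, $w/\|w\|_2$ is within $0.02$ of $u$. By Lemma \ref{lem:geometry}(i), the corresponding anchor satisfies $\|\phi-u\|_2\le\sqrt{D^2-1}+0.02$. Since $D<1.1$, Theorem \ref{thm:lp} applies with $\kappa\ge0.06$. Thus some candidate $x'$ has $\dist(x',x_0)\le34\|\xi\|_1$.

Finally, we analyze Step 3. Let $J(x)=\||Ax|-b\|_1$. Adding the two inequalities in Lemma \ref{lem:perturb}, and then using lightness and Lemma \ref{lem:geometry}(ii), we get
\[
J(\hat x)-J(x_0)\ge(2-\sqrt2D-2\eps D)\dist(\hat x,x_0)-2\|\xi\|_1\ge0.44\dist(\hat x,x_0)-2\|\xi\|_1 .
\]
On the other hand, $J(\hat x)-J(x_0)\le J(x')-J(x_0)\le D\dist(x',x_0)\le37.4\|\xi\|_1$. It follows that $\dist(\hat x,x_0)\le90\|\xi\|_1$.
\end{proof}

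\begin{proof}[Proof of Theorem \ref{thm:lp}]
For fixed $x$, the optimal slack is $e_i=(|\ip{a_i}x|-b_i)_+$. Let $F(x)$ be the sum of these slacks, write $x=x_0+h$, and let $z=A^\T\sgn(Ax_0)$. By Lemma \ref{lem:perturb}, lightness and \eqref{identity},
\begin{align*}
2F(x)-2F(x_0)&\ge N(2x_0+h)-N(2x_0)+N(h)-2\eps N(h)-2\|\xi\|_1\\
&\ge\ip zh+(1-2\eps)\|h\|_2-2\|\xi\|_1,
\end{align*}
where the second line holds because $z$ is a subgradient of $N$ at $2x_0$. By Lemma \ref{lem:geometry}(i), $\|\phi-z\|_2\le1-2\eps-\kappa$. The objective at $x$ minus the objective at $x_0$ is therefore at most $-\kappa\|h\|_2+2\|\xi\|_1$. All the claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lift}]
Part (i) is Lemma \ref{lem:key}(i) applied to $H=X-x_0x_0^\T$.

For part (ii), take $a_i=(1,g_i)$ with independent $g_i\sim\mathcal N(0,I_{n-1})$, and write $x=(x_1,x')$. By Lemma \ref{lem:psi},
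\[
\E|\ip{a_i}x|\le\big(x_1^2+\omega^2\|x'\|_2^2\big)^{1/2}\le D_*\,\E|\ip{a_i}x| .
\]
By Lemma \ref{lem:lln}, $A$ is $D$-Euclidean with high probability when $m=Cn$ and $C$ is large. Lemma \ref{lem:geometry}(ii) then shows that $\pm(1,0,\ldots,0)$ are the only solutions.

We now use Theorem 1.4 of \cite{GJJPR}, in the following special case. There is $c'>0$ such that, for $m\le k^{5/4}$ independent standard Gaussian vectors $g_i\in\R^k$, with probability $1-o(1)$ the equations $\ip{g_i}{x'}^2=1$ admit a pseudoexpectation of degree $k^{c'}$. Take $k=n-1$, and extend this pseudoexpectation to polynomials in $x$ by substituting $x_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Let $B$ be a random variable in $[0,1]$, specified below, and let $W\sim\mathrm{Bernoulli}(\delta)$ be independent of it. If $W=0$, let $Z=\pm B$ with a fair sign. If $W=1$, let $Z$ be uniform on $[-\sqrt3,\sqrt3]$ in case (i), where $B\equiv1$, and let $Z=\pm\big((1-(1-\delta)B^2)/\delta\big)^{1/2}$ with a fair sign in the other cases. Then
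\begin{equation}\label{channel}
Z\text{ is bounded},\qquad Z\text{ is symmetric given }B,\qquad\E[Z^2\mid B]=1 .
\end{equation}
Take independent copies $(B_i,W_i,Z_i)$, vectors $g_i\sim\mathcal N(0,I_n)$, and a uniform unit vector $u$, all independent. Define
\begin{equation}\label{PQ}
\mathcal P:\ \ a_i=Z_iu+(I-uu^\T)g_i,\ \ b_i=B_i;\qquad\qquad\mathcal Q:\ \ a_i=g_i,\ \ b_i=B_i .
\end{equation}
Lemma \ref{lem:lowdeg} gives \eqref{lowdeg}. The claim about $\mathcal Q$ holds because an $(n+1)\times n$ Gaussian matrix is almost surely injective, and its range almost surely misses any fixed nonzero vector.

Under $\mathcal P$, take $x_0=u$ and $\Omega=\{i:W_i=1\}$, so that $|\Omega|\le2\delta m$ with high probability. Condition on $u$, write $x^\perp=(I-uu^\T)x$, and let
\[
N_B(x)=\E\big|B\ip ux+\|x^\perp\|_2\,g\big| .
\]
This norm lies between $c_B\|x\|_2$ and $\|x\|_2$, where $c_B>0$ depends only on the law of $B$. Since $a_i$ is isotropic, Cauchy--Schwarz gives $\E W_i|\ip{a_i}x|\le\sqrt\delta\|x\|_2$. Hence $\E|\ip{a_i}x|$ is within $\sqrt\delta\|x\|_2$ of $N_B(x)$. By Lemma \ref{lem:lln}, if $C$ is large in terms of $\delta$, then with high probability, for all $x$,
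\[
\Big|\frac1mN(x)-N_B(x)\Big|\le2\sqrt\delta\|x\|_2,\qquad\frac1m\sum_{i\in\Omega}|\ip{a_i}x|\le2\sqrt\delta\|x\|_2 .
\]
We choose $\delta$ small after choosing $B$. Then $\Omega$ is $\eps$-light, and $A$ is $D$-Euclidean as long as $N_B$ is within a factor strictly less than $D$ of an inner product norm. It remains to choose $B$.

In case (i), $B\equiv1$, and the factor is $D_*$ as in the previous proof. The left side of \eqref{energy} is at most $4\delta$ and $N(u)/m\ge1-2\delta$, so \eqref{energy} holds for small $\delta$.

In case (ii), let $B\sim\mathrm{Bernoulli}(\omega)$. With $t=|\ip ux|/\|x^\perp\|_2$,
\[
\frac{N_B(x)}{\omega\|x\|_2}=\frac{\psi(t)+1-\omega}{\sqrt{t^2+1}}\in\big[1/D_0,\,1.024\big]
\]
by Lemma \ref{lem:psi}. Since $1.024D_0<1.06$, multiplying $A$ and $b$ by a deterministic number puts $A$ in standard position with $D=1.06$.

In case (iii), let $B=\min(\tau|g'|,1)$, where $g'\sim\mathcal N(0,1)$. Then $N_B(x)$ differs from the inner product norm $\omega(\tau^2\ip ux^2+\|x^\perp\|_2^2)^{1/2}$ by at most $\tau|\ip ux|\,\E(|g'|-1/\tau)_+$. The factor therefore tends to $1$ as $\tau\to0$.
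\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:split}]
We use the $\pi/2$ theorem \cite{Nes}, also known as the little Grothendieck inequality, in its dual form: for $M\succeq0$,
\[
\min\Big\{\sum_id_i:\ \diag(d)\succeq M\Big\}\le\frac\pi2\max_{c\in\{\pm1\}^m}c^\T Mc .
\]
For $M=AA^\T$, the right side is at most $\pi D^2/2<1.91$. Semidefinite programming therefore finds positive $d_i$ with $\diag(d)\succeq AA^\T$ and $\sum_id_i\le2$. Replace row $i$ by $k_i=\lceil md_i\rceil$ copies of $a_i/k_i$. This preserves $N$ and gives $m'\le3m$.

Suppose that $\Omega$ contains $j_i$ copies of row $i$, and let $c_i=(j_i/k_i)\sgn\ip{a_i}x$. The rows in $\Omega$ contribute to $N(x)$ the amount
\[
\ip{A^\T c}{x}\le\Big(\sum_id_i\frac{j_i^2}{k_i^2}\Big)^{1/2}\|x\|_2\le\Big(\sum_i\frac{j_i}m\Big)^{1/2}\|x\|_2\le\sqrt{\frac{3|\Omega|}{m'}}\;N(x).\qedhere
\]
\end{proof}

We now turn to the lemmas. The first is the central estimate. It converts \eqref{euclid}, a statement about vectors, into a statement about the lifted measurements.

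\begin{lemma}\label{lem:key}
Let $A$ be $D$-Euclidean in standard position, and let $H$ be a symmetric matrix with at most one negative eigenvalue, counted with multiplicity.
\begin{enumerate}
\item[(i)] If $D<D_*$, then $\displaystyle\|H\|_\op^{1/2}\le\frac{D_*}{D_*-D}\sum_i|a_i^\T Ha_i|^{1/2}$.
\item[(ii)] If $D<D_0$ and $\tr H\le0$, then $\displaystyle\|H\|_\op^{1/2}\le\frac1{D_0-D}\sum_i(-a_i^\T Ha_i)_+^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the spectral theorem, $H=P-vv^\T$ with $P\succeq0$ and $Pv=0$, where $v$ may be zero. Put
\[
\sigma_i=s_i(P),\qquad z_i=|\ip{a_i}v|,\qquad\Delta_+=\sum_i(\sigma_i-z_i)_+,\qquad\Delta_-=\sum_i(z_i-\sigma_i)_+ .
\]
Since $\sigma_i^2-z_i^2=a_i^\T Ha_i$, we have $\Delta_\pm\le\sum_i(\pm a_i^\T Ha_i)_+^{1/2}$. Let $y\sim\mathcal N(0,P)$ and $\rho=\E\|y\|_2$. By \eqref{euclid} and \eqref{avg},
\begin{equation}\label{rho}
\rho\le\omega\big(N(v)+\Delta_+-\Delta_-\big)\le D\rho .
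\end{equation}
Fix $t\ge0$. The function $\sigma\mapsto\E|tz_i+\sigma g|$ is nondecreasing and $\omega$-Lipschitz on $[0,\infty)$, and equals $\psi(t)z_i$ at $\sigma=z_i$. Hence $\E|\ip{a_i}{tv+y}|\le\psi(t)z_i+\omega(\sigma_i-z_i)_+$. Since $y\perp v$ almost surely, Jensen's inequality gives
\begin{equation}\label{pyth}
\sqrt{t^2\|v\|_2^2+\rho^2}\le\E\sqrt{t^2\|v\|_2^2+\|y\|_2^2}=\E\|tv+y\|_2\le\E N(tv+y)\le\psi(t)N(v)+\omega\Delta_+ .
\end{equation}

For (i), let $t$ attain the maximum that defines $D_*$, and let $\Delta=\Delta_++\Delta_-$. We have $D\|v\|_2\ge N(v)$, and $D\rho+\omega\Delta_-\ge\omega N(v)$ by \eqref{rho}. Therefore
\[
D_*\psi(t)N(v)=N(v)\sqrt{t^2+\omega^2}\le D\sqrt{t^2\|v\|_2^2+\rho^2}+\omega\Delta_-\le D\psi(t)N(v)+D\omega\Delta,
\]
where the last step is \eqref{pyth}. Since $\psi(t)\ge\omega$, this gives $\|v\|_2\le N(v)\le D\Delta/(D_*-D)$. Projecting $y$ on a top eigenvector of $P$ shows that $\rho\ge\omega\|P\|_\op^{1/2}$. By \eqref{rho}, $\|P\|_\op^{1/2}\le N(v)+\Delta\le D_*\Delta/(D_*-D)$. As $\|H\|_\op=\max(\|P\|_\op,\|v\|_2^2)$, part (i) follows.

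For (ii), let $t$ attain the maximum that defines $D_0$. Use \eqref{rho} to eliminate $\Delta_+$ from \eqref{pyth}, and then use $N(v)\le D\|v\|_2$. This gives
\[
\sqrt{t^2\|v\|_2^2+\rho^2}-D\rho\le D\big(\psi(t)-\omega\big)\|v\|_2+\omega\Delta_- .
\]
The left side is nonincreasing in $\rho$, and $\rho^2\le\tr P\le\|v\|_2^2$. We may therefore replace $\rho$ by $\|v\|_2$, which yields
\[
(D_0-D)\big(\psi(t)+1-\omega\big)\|v\|_2\le\omega\Delta_- .
\]
Since $\psi(t)+1-\omega\ge1$ and $\|H\|_\op=\|v\|_2^2$, part (ii) follows.
\end{proof}

The next two lemmas are elementary. One bounds the effect of corruptions on a one-sided penalty. The other records two consequences of \eqref{euclid}: its first part is an observation used in one-bit compressed sensing \cite{Fou}, and its second follows the almost disjoint pairs argument of \cite{FOPT}.

\begin{lemma}\label{lem:perturb}
Assume \eqref{model}, and let $\ell(t)=t_+$ or $\ell(t)=(-t)_+$. For every $s\in\R^m$,
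\[
\sum_i\ell(s_i-b_i)-\sum_i\ell(\beta_i-b_i)\ge\sum_i\ell(s_i-\beta_i)-\sum_{i\in\Omega}|s_i-\beta_i|-\|\xi\|_1 .
\]
\end{lemma}

\begin{proof}
The function $q(t)=\ell(t-b_i)-\ell(t-\beta_i)$ is $1$-Lipschitz, and its range is an interval of length $|b_i-\beta_i|$. Hence $q(s_i)-q(\beta_i)$ is at least $-|s_i-\beta_i|$ for $i\in\Omega$, and at least $-|\xi_i|$ for $i\notin\Omega$. Sum over $i$.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $A$ be $D$-Euclidean in standard position.
\begin{enumerate}
\item[(i)] For every unit vector $w$, $\|A^\T\sgn(Aw)-w\|_2\le\sqrt{D^2-1}$.
\item[(ii)] For all $x$ and $x_0$, $\big\||Ax|-|Ax_0|\big\|_1\ge(2-\sqrt2D)\dist(x,x_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $z=A^\T\sgn(Aw)$. Since $\ip zh\le N(h)\le D\|h\|_2$ for all $h$, we have $\|z\|_2\le D$. Also $\ip zw=N(w)\ge1$. Hence $\|z-w\|_2^2\le D^2-1$.

For (ii), assume $x\ne\pm x_0$, and let $f,f'$ be the unit vectors along $x+x_0$ and $x-x_0$. Since $||p|-|q||=\min(|p+q|,|p-q|)$, the left side is at least $\dist(x,x_0)$ times
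\[
\sum_i\min\big(|\ip{a_i}f|,|\ip{a_i}{f'}|\big)=N(f)+N(f')-\frac{N(f+f')+N(f-f')}2 .
\]
This is at least $2-\sqrt2D$, because $\|f+f'\|_2+\|f-f'\|_2\le2\sqrt2$.
\end{proof}

The last three lemmas locate the two constants and supply the estimates for the lower bounds.

\begin{lemma}\label{lem:psi}
The maxima that define $D_*$ and $D_0$ are attained. For all $t\ge0$,
\[
1\le R(t):=\frac{\sqrt{t^2+\omega^2}}{\psi(t)}\le D_*,\qquad\frac1{1.024}\le R_0(t):=\frac{\sqrt{t^2+1}}{\psi(t)+1-\omega}\le D_0 .
\]
\end{lemma}

\begin{proof}
Let $p$ be the standard Gaussian density. Then $\psi'(t)=\mathbb P(|g|\le t)$, $\psi''=2p$ and $\psi=t\psi'+2p$. Both ratios equal $1$ at $t=0$ and tend to $1$ as $t\to\infty$.

The derivative $R'$ has the sign of $k=2tp-\omega^2\psi'$. We have $k(0)=0$, $k'=2p\,(1-\omega^2-t^2)$ and $k(\infty)<0$. So $R$ increases and then decreases, which gives $R\ge1$. Its maximum is at the positive zero $t\approx1.1405$ of $k$, where $\psi\approx1.26710$ and $R\approx1.09848$.

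The derivative $R_0'$ has the sign of $k_0=t(1-\omega+2p)-\psi'$. Here $k_0'=1-\omega-2t^2p$ has sign pattern $+,-,+$. Since $k_0(0)=0$, $k_0(2)<0$ and $k_0(\infty)=\infty$, so does $k_0$. The maximum of $R_0$ is therefore at the first positive zero $t\approx1.012$ of $k_0$, where $R_0\approx1.03323$. Its minimum over $[0,2]$ is at an endpoint. For $t\ge2$, we have $\psi(t)-t\le\psi(2)-2<0.017$, and hence $\psi(t)+1-\omega\le t+0.22\le1.024\sqrt{t^2+1}$.
\end{proof}

\begin{lemma}\label{lem:lln}
For all $K,\gamma>0$, there is $C$ with the following property. Let $(a_i,W_i)\in\R^n\times\{0,1\}$ be i.i.d., and suppose that $\ip{a_i}x$ has subgaussian norm at most $K\|x\|_2$ for all $x$. If $m\ge Cn$, then with probability at least $1-e^{-n}$,
\[
\Big|\frac1m\sum_{i=1}^mW_i|\ip{a_i}x|-\E W_1|\ip{a_1}x|\Big|\le\gamma\|x\|_2\qquad\text{for all }x .
\]
\end{lemma}

\begin{proof}
Take a $\theta$-net of the unit sphere with at most $(1+2/\theta)^n$ points, where $\theta\le1/2$. By Hoeffding's inequality \cite[Proposition 5.10]{Ver} and a union bound, for large $C$ the estimate holds on the net with $\gamma/2$ in place of $\gamma$, with the stated probability. The empirical mean and the expectation are both seminorms in $x$. A seminorm bounded by $M$ on the net is bounded by $2M$ on the sphere, so both are $O(K+\gamma)$-Lipschitz. Choosing $\theta$ small in terms of $K$ and $\gamma$ completes the proof.
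\end{proof}

\begin{lemma}\label{lem:lowdeg}
Fix a pair $(Z,B)$ that satisfies \eqref{channel}, and fix $C\ge1$. There is $c>0$ such that the distributions \eqref{PQ} with $m=Cn$ satisfy \eqref{lowdeg} for all degrees up to $cn$.
\end{lemma}

\begin{proof}
Expand $f=\sum_\alpha f_\alpha(b)h_\alpha(A)$ in orthonormal Hermite polynomials, and let $c_\alpha(b)=\E_{\mathcal P}[h_\alpha(A)\mid b]$. The vector $b$ has the same law under $\mathcal P$ and $\mathcal Q$, and $\Var_{\mathcal Q}f\ge\sum_{\alpha\ne0}\E f_\alpha^2$. By Cauchy--Schwarz, it suffices to show that $\sum_{0<|\alpha|\le cn}\E c_\alpha^2=O(1/n)$.

For one row $a$ drawn from $\mathcal P$, we have
$\E[e^{\ip ta-\|t\|_2^2/2}\mid u,Z]=e^{Z\ip tu-\ip tu^2/2}$. Comparing coefficients in $t$ gives, for a multi-index $\nu$ with $|\nu|=k$,
\[
\E[h_\nu(a)\mid u,B]=\sqrt{k!/\nu!}\;u^\nu\,\E[h_k(Z)\mid B].
\]
Put $\mu_k=\E\big(\E[h_k(Z)\mid B]\big)^2$, and let $u'$ be an independent copy of $u$. The rows are independent given $u$, and $u$ is independent of $b$. The multinomial theorem therefore gives
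\[
\sum_{|\alpha|=l}\E c_\alpha^2=\E\ip u{u'}^l\cdot[\zeta^l]\Big(\sum_{k\ge0}\mu_k\zeta^k\Big)^m,
\]
where $[\zeta^l]$ extracts the coefficient of $\zeta^l$.

We have $\mu_0=1$. By \eqref{channel}, $\mu_k=0$ for odd $k$ and for $k=2$, so only $l=2j$ with $j\ge2$ contributes. Since $Z$ is bounded, Cram\'er's inequality $|h_k(z)|\le1.09\,e^{z^2/4}$ gives a constant $K$ with $\mu_k\le K$ for all $k$. For $j\le m/4$, evaluate the series at $\zeta^4=j/m$, where it is at most $1+2Kj/m$. This bounds the coefficient of $\zeta^{2j}$ in its $m$th power by $e^{2Kj}(m/j)^{j/2}$. Also $\E\ip u{u'}^{2j}\le(2j-1)!!/n^j\le(j/n)^j$.

With $C_1=Ce^{4K}$, the contribution of $l=2j$ is thus at most $(C_1j/n)^{j/2}$. For $2\le j\le n/(4C_1)$, this is at most $2^{2-j}C_1j/n$, and these terms sum to $O(1/n)$. Take $c=1/(2C_1)$.
\end{proof}

\end{document}
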